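# STRONG COMPLEMENTARY APPROXIMATE KARUSH-KUHN-TUCKER CONDITIONS IN INFINITE DIMENSIONS: A SHARP HESSIAN CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maurya and Mishra proved that local efficient solutions of $C^1$ multiobjective problems in $\mathbb R^n$ satisfy the strong complementary approximate Karush-Kuhn-Tucker (SCAKKT) conditions. We extend this theorem to Banach spaces, without convexity or weak continuity, under two assumptions that hold automatically in $\mathbb R^n$. The data are twice continuously differentiable along a closed subspace of finite codimension, and the Hessian of each abnormal multiplier either has infinite index or is coercive on a subspace of finite codimension. In Hilbert spaces, no weaker assumption on the Hessians alone suffices, even for $C^\infty$ data. For quadratic data we show that the Hessian assumption can be dropped, with complementarity in summed form, if and only if the space is reflexive.

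**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Banach Spaces, Legendre Forms.

**MSC:** 90C29, 90C46, 90C48.

## 1. INTRODUCTION

Andreani *et al.* [2, 3] showed that every local minimizer of a smooth program in $\mathbb R^n$ satisfies the approximate Karush-Kuhn-Tucker (AKKT) conditions and their complementary refinement, without any constraint qualification. Giorgi *et al.* [4] extended AKKT to multiobjective problems, and Feng and Li [5] obtained objective multipliers bounded away from zero. Maurya and Mishra [1, Theorem 4] combined positivity with complementarity in the SCAKKT conditions. Related work treats Lipschitz data [6] and second-order information [7]. The usual proof minimizes a penalty function over a compact ball.

In infinite dimensions that argument is not available, and the results known to us assume a substitute for compactness. The closest is due to Börgens *et al.* [8], who consider scalar problems. They require a reflexive space, a weakly lower semicontinuous objective, and feasibility of the weak limits of asymptotically feasible sequences. Kruger and Mehlitz [9] require a uniform lower semicontinuity property. These assumptions concern the data on a whole neighbourhood, and an indefinite quadratic term can already violate them.

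Motivated by [1] and [8], we ask when the derivatives at the solution itself guarantee SCAKKT. Call a quadratic form *borderline* if it has finite index but is coercive on no closed subspace of finite codimension. We prove three results.

1. Let the data be $C^1$, and twice continuously differentiable along a closed subspace of finite codimension. If no abnormal multiplier has a borderline Hessian, a local efficient solution satisfies SCAKKT (Theorem 6). In $\mathbb R^n$ this is the theorem of [1].
2. In Hilbert spaces the criterion is exact among assumptions on the Hessians alone. Whenever an admissible combination of given forms is borderline, these forms occur, up to finite codimension, in a $C^\infty$ problem for which the conclusion fails (Theorem 12).
3. For quadratic data in a reflexive space, SCAKKT with summed complementarity holds with no further assumption, even when the penalty argument breaks down. This fails in every nonreflexive space (Theorems 14 and 17).

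Several ideas come from elsewhere. Legendre forms are due to Hestenes [10], and index estimates at abnormal points were developed by Arutyunov [11]. The differential equation in Section 4 adapts Yorke's counterexample to Peano's theorem [12]. The induction in Section 5 is modelled on facial reduction [13] and on Avakov's second-order constructions [14].

Section 2 fixes the notation. Section 3 contains the necessary conditions, Section 4 their sharpness, and Section 5 the quadratic case.

## 2. PRELIMINARIES

Let $X$ be a real Banach space, with closed balls $\bar B(x,\delta)$. For real vectors, $y\leqq z$ is the componentwise order, and $y\le z$ means $y\leqq z$ and $y\ne z$. We study

$$\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad x\in\Omega=\{x\in X: g(x)\leqq0,\ h(x)=0\},$$

where $f:X\to\mathbb R^p$, $g:X\to\mathbb R^m$ and $h:X\to\mathbb R^r$ are continuously Fréchet differentiable. A point $x^\circ\in\Omega$ is *efficient* if no $x\in\Omega$ satisfies $f(x)\le f(x^\circ)$. It is *local efficient* if this holds in a neighbourhood of $x^\circ$.

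Fix $x^\circ\in\Omega$. Let $J=\{j:g_j(x^\circ)=0\}$ and $N=p+|J|+r$, and put

$$c(x)=\big(f(x)-f(x^\circ),\,g_J(x),\,h(x)\big),\qquad K=\mathbb R^p_+\times\mathbb R^{|J|}_+\times\mathbb R^r .$$

For $\nu=(\lambda,\mu,\tau)\in\mathbb R^N$ write $L_\nu(x)=\langle\nu,c(x)\rangle$. Let $\mathbf 1\in K$ have $\lambda=(1,\dots,1)$, $\mu=0$ and $\tau=0$, and put $\varphi=L_{\mathbf 1}$. Let $\pi$ be the Euclidean projection onto $K$. For $x$ near $x^\circ$, the equality $\pi(c(x))=0$ says that $x$ is feasible and $f(x)\leqq f(x^\circ)$.

A *multiplier* is a vector $\nu\in K\setminus\{0\}$ with $L_\nu'(x^\circ)=0$. It is *strong* if every $\lambda_i>0$, and *abnormal* otherwise.

**Definition 1.** *Let $Q$ be a continuous quadratic form on a Banach space. Its index is the supremum of the dimensions of the subspaces on which it is negative definite. It is a Legendre form if $Q(z)\geqq\gamma\|z\|^2$ for some $\gamma>0$ on some closed subspace of finite codimension. It is borderline if it has finite index and is not a Legendre form.*

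These properties are unchanged by restriction to a closed subspace of finite codimension. No form on a finite-dimensional space is borderline. A form of finite index is nonnegative on a closed subspace of finite codimension, namely the $Q$-orthogonal complement of a negative definite subspace of maximal dimension.

**Definition 2.** *Let $Z\subset X$ be a closed subspace of finite codimension. The data are $C^2$ along $Z$ if, for $x$ near $x^\circ$, the map $z\mapsto c(x+z)$, $z\in Z$, has a second Fréchet derivative $c''_Z(x)$ at $0$ that depends continuously on $x$. The Hessian of $\nu$ is then the form*
$$Q_\nu(z)=\langle\nu,c''_Z(x^\circ)(z,z)\rangle,\qquad z\in Z.$$

We use two classical results.

*Ekeland's principle* [15]. Let $F$ be continuous and bounded below on a closed set $D\subset X$, let $x_0\in D$, and let $\varepsilon>0$. Then some $\bar x\in D$ satisfies $F(\bar x)+\varepsilon\|\bar x-x_0\|\leqq F(x_0)$ and $F(\bar x)\leqq F(x)+\varepsilon\|x-\bar x\|$ for all $x\in D$.

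*The Fritz John rule* [16]. At a local minimizer of a $C^1$ function on a Banach space, subject to finitely many $C^1$ equalities and active inequalities, a nontrivial combination of the derivatives vanishes. Its coefficients for the objective and the inequalities are nonnegative.

## 3. SCAKKT CONDITIONS IN BANACH SPACES

**Definition 3.** *(SCAKKT Conditions) The point $x^\circ$ satisfies the SCAKKT conditions if there are $x^k\in X$ and $\nu^k=(\lambda^k,\mu^k,\tau^k)\in K$ such that*

(C1) $x^k\to x^\circ$,

(C2) $\|L'_{\nu^k}(x^k)\|\to0$,

(C3) $\lambda_i^k\geqq1$ *for* $i=1,\dots,p$,

(C4) $\nu_j^kc_j(x^k)\to0$ *for* $j=1,\dots,N$.

**Remark 4.** The definition in [1] asks only for $\lambda^k>0$. Read literally, it holds at every feasible point, with $x^k=x^\circ$ and $\nu^k=\mathbf 1/k$. The proof in [1] does produce multipliers bounded away from zero, and we adopt the normalization (C3) of [5].

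The first step is to derive compactness from information at the single point $x^\circ$.

**Lemma 5.** *Let $x^\circ$ be a local efficient solution, let the data be $C^2$ along $Z$, and suppose that no multiplier has a borderline Hessian. Then there is $\delta>0$ such that every sequence $x^k\in\bar B(x^\circ,\delta)$ with $\pi(c(x^k))\to0$ has a convergent subsequence.*

*Proof.* Assume $x^\circ=0$.

*Step 1: choice of $\delta$.* The set $\Lambda$ of unit multipliers is compact. For each $\nu\in\Lambda$ choose a subspace $Z_\nu\subset Z$ of one of two types:

- (a) $\dim Z_\nu=N+1$, and $Q_\nu$ is negative definite on $Z_\nu$;
- (b) $Z_\nu$ is closed and of finite codimension, and $Q_\nu$ is coercive on $Z_\nu$.

By continuity there is $\gamma_\nu>0$ such that, whenever $|\sigma-\nu|<\gamma_\nu$, $\|x\|\leqq\gamma_\nu$ and $z\in Z_\nu$,

$$\langle\sigma,c''_Z(x)(z,z)\rangle\leqq-\gamma_\nu\|z\|^2\ \text{ in type (a)},\qquad \langle\sigma,c''_Z(x)(z,z)\rangle\geqq\gamma_\nu\|z\|^2\ \text{ in type (b)}.\tag{1}$$

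Finitely many of the balls $U_\nu=\{\sigma:|\sigma-\nu|<\gamma_\nu\}$ cover $\Lambda$. From now on $\nu$ ranges over their centres. Fix bounded projections $\Pi_\nu$ of $X$ onto $Z_\nu$, and choose $\delta>0$ so that:

- (i) on $\bar B(0,2\delta)$, the point $0$ is efficient, the inactive constraints hold, and $c'$ is bounded;
- (ii) $2\delta(1+2\|\Pi_\nu\|)\leqq\gamma_\nu$ for each $\nu$;
- (iii) $\inf_{\|x\|\leqq2\delta}\|L'_\sigma(x)\|>0$ for every unit vector $\sigma\in K\setminus\bigcup U_\nu$.

Property (iii) can be arranged because these vectors $\sigma$ form a compact set on which $L_\sigma'(0)\ne0$.

Let $E$ be the sum of the spaces $Z_\nu$ of type (a), equipped with a Euclidean norm $|\cdot|$. Write $X=E\oplus Y$ with $Y$ closed.

*Step 2: approximate multipliers.* Let $(x^k)$ be as in the statement, and put

$$V_k(x)=|\pi(c(x)+\mathbf 1/k)|.$$

By (i), $V_k>0$ on $\bar B(0,2\delta)$, so $V_k$ is $C^1$ there. Since $V_k(x^k)\to0$, we can choose $t_k\to0$ with $V_k(x^k)<t_k^3$. For large $k$ define the continuous nonnegative function

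$$m_k(y)=\min_{e\in E,\ |e|\leqq t_k}\big[V_k(x^k+e+y)+t_k|e|^2\big],\qquad y\in Y,\quad\|y\|\leqq t_k .$$

Apply Ekeland's principle to $m_k$, starting at $0$, with $\varepsilon=t_k^2$. Let $y^k$ be the resulting point, and let $e^k$ attain the minimum in $m_k(y^k)$. Then $m_k(y^k)+t_k^2\|y^k\|<t_k^3$, so $\|y^k\|<t_k$ and $|e^k|<t_k$. Put

$$\hat x^k=x^k+e^k+y^k,\qquad \sigma^k=\frac{\pi(c(\hat x^k)+\mathbf 1/k)}{V_k(\hat x^k)} .$$

Then $\sigma^k$ is a unit vector of $K$, and $V_k'(\hat x^k)=L'_{\sigma^k}(\hat x^k)$. This functional has norm at most $t_k^2$ on $Y$ and at most $2t_k^2$ on $(E,|\cdot|)$, so it tends to zero.

Pass to a subsequence with $\sigma^k\to\sigma$. Then $L_\sigma'(\hat x^k)\to0$. By (iii), $\sigma\in U_\nu$ for some $\nu$, and hence $\sigma^k\in U_\nu$ for large $k$.

Suppose that $\nu$ has type (a). As $\dim Z_\nu=N+1$, there is $d\in Z_\nu$ with $\|d\|=1$ and $c'(\hat x^k)d=0$. Thus

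$$V_k(\hat x^k\pm sd)=V_k(\hat x^k)+\tfrac12s^2\langle\sigma^k,c_Z''(\hat x^k)(d,d)\rangle+o(s^2).$$

Compare $e^k$ with $e^k+sd$ and $e^k-sd$, add the two inequalities, and let $s\to0$. This gives

$$\langle\sigma^k,c_Z''(\hat x^k)(d,d)\rangle+2t_k|d|^2\geqq0,$$

which contradicts (1) for large $k$. So $\nu$ has type (b).

*Step 3: convergence.* Write $\hat x^k=z^k+u^k$ with $z^k=\Pi_\nu\hat x^k$. The vectors $u^k$ are bounded and lie in a finite-dimensional space, so we may assume $u^k\to u$.

Let $D$ be the closed ball of radius $2\delta\|\Pi_\nu\|$ in $Z_\nu$. It contains every $z^k$. By (ii) and (1), the functions $L_\sigma(\cdot+u)$ and $L_\sigma(\cdot+u^k)$ are strongly convex on $D$, with constant $\gamma_\nu$. Minimizing sequences of the first are therefore Cauchy, and it has a minimizer $\bar z\in D$. Using $L_\sigma'(\bar z+u)(z^k-\bar z)\geqq0$, we obtain

$$\begin{aligned}\gamma_\nu\|z^k-\bar z\|^2&\leqq\big(L'_\sigma(\hat x^k)-L'_\sigma(\bar z+u^k)\big)(z^k-\bar z)\\&\leqq\big(\|L'_\sigma(\hat x^k)\|+\|L'_\sigma(\bar z+u)-L'_\sigma(\bar z+u^k)\|\big)\,\|z^k-\bar z\|.\end{aligned}$$

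Hence $z^k\to\bar z$. Since $\|x^k-\hat x^k\|\to0$, the subsequence of $(x^k)$ converges. □

**Theorem 6.** *(Necessary conditions) Let $x^\circ$ be a local efficient solution of (MOP), and let the data be $C^2$ along a closed subspace of finite codimension. If no abnormal multiplier has a borderline Hessian, then $x^\circ$ satisfies the SCAKKT conditions.*

*Proof.* Assume $x^\circ=0$. If there is a strong multiplier, a large multiple of it satisfies (C1)–(C4) with $x^k=0$.

Otherwise every multiplier is abnormal, and Lemma 5 applies. Take $\delta$ from its proof and fix $\varepsilon\in(0,\delta]$. Apply Ekeland's principle on $\bar B(0,\varepsilon)$, starting at $0$, to

$$F_k=\varphi+\tfrac k2|\pi(c)|^2 .$$

We get points $x^k$ that minimize $F_k+\varepsilon\|\cdot-x^k\|$ on this ball and satisfy

$$\varphi(x^k)+\tfrac k2|\pi(c(x^k))|^2+\varepsilon\|x^k\|\leqq0.\tag{2}$$

Since $\varphi$ is bounded on the ball, $\pi(c(x^k))\to0$. By Lemma 5, a subsequence converges to some $\bar x$. This point is feasible and $f(\bar x)\leqq f(0)$, so $\varphi(\bar x)=0$ by efficiency. Now (2) gives $\bar x=0$.

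Choose $k$ with $\|x^k\|<\varepsilon$ and $|\varphi(x^k)|\leqq\varepsilon/2$, and put $\nu=\mathbf 1+k\,\pi(c(x^k))$. Then $\nu\in K$, every $\lambda_i\geqq1$, and

$$\|L_\nu'(x^k)\|=\|F_k'(x^k)\|\leqq\varepsilon,\qquad \sum_{j=1}^N|(\nu_j-\mathbf 1_j)c_j(x^k)|=k|\pi(c(x^k))|^2\leqq\varepsilon .$$

Letting $\varepsilon\to0$ and using $c(0)=0$, we obtain (C1)–(C4). □

**Remark 7.** For $X=\mathbb R^n$ take $Z=\{0\}$. Both hypotheses then hold for all $C^1$ data, and Theorem 6 gives [1, Theorem 4] in the form of Definition 3.

The hypothesis also holds if each abnormal Hessian is represented by a Fredholm operator on a Hilbert space, however indefinite. If $X$ is not isomorphic to a Hilbert space, no Hessian is a Legendre form. Step 2 above then shows that the hypothesis forces a strong multiplier, in agreement with the index estimates of [11].

**Example 8.** On $\mathbb R\times\mathbb R\times\ell^2\times\ell^2$, with variables $(y,t,u,v)$, let

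$$f_1=-y+r_1,\qquad f_2=t+\|u\|^2-\|v\|^2+r_2,\qquad h=2\|v\|^2-t+r_3 .$$

Here the $r_i$ are arbitrary $C^2$ functions that vanish at the origin together with their first two derivatives. The only multipliers are the positive multiples of $(\lambda_1,\lambda_2,\tau)=(0,1,1)$, so none is strong. Their Hessians are coercive on $\{y=t=0\}$.

Theorem 6 therefore applies to every choice of the $r_i$ for which the origin is local efficient. One such choice is $r_1=r_3=0$, $r_2=y^4$. For it, $f_2$ is not weakly lower semicontinuous, and $\Omega$ is not weakly closed, in any ball around the origin.

A regular operator equation may also be included among the constraints.

**Corollary 9.** *Add to (MOP) a constraint $G(x)=0$ with values in a Banach space $W$. Let all data be $C^2$, let $x^\circ$ be local efficient, and let $G'(x^\circ)$ be onto with complemented kernel $X_0$. Suppose that $(L_\nu+\eta\circ G)''(x^\circ)$ is not borderline on $X_0$ whenever $\nu\in K\setminus\{0\}$ has some $\lambda_i=0$, $\eta\in W^*$, and $(L_\nu+\eta\circ G)'(x^\circ)=0$. Then (C1)–(C4) hold with $G(x^k)=0$ and with an additional term $\eta^k\circ G'(x^k)$, $\eta^k\in W^*$, in (C2).*

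*Proof.* Write $X=X_0\oplus X_1$. The implicit function theorem parametrizes $\{G=0\}$ near $x^\circ$ by a $C^2$ map $\psi(u)=x^\circ+u+\chi(u)$, where $u\in X_0$, $\chi(u)\in X_1$, $\chi(0)=0$ and $\chi'(0)=0$.

For $x=\psi(u)$ and $\nu\in K$, there is a unique $\eta$ such that $L=L_\nu+\eta\circ G$ satisfies $L'(x)|_{X_1}=0$. Since $L\circ\psi=L_\nu\circ\psi$, we have $L'(x)|_{X_0}=(L_\nu\circ\psi)'(u)$. If this vanishes at $u=0$, then $L'(x^\circ)=0$, and so $(L_\nu\circ\psi)''(0)=L''(x^\circ)|_{X_0}$. Apply Theorem 6 to the data composed with $\psi$. □

## 4. SHARPNESS OF THE HESSIAN CRITERION

We construct a bounded descent field that preserves a constraint function, but has no trajectory leaving the origin. The first lemma provides first integrals of such a field.

**Lemma 10.** *There are a map $v:\mathbb R\times\ell^2\to\ell^2$ with $\|v\|\leqq5$ and $C^\infty$ functions $\Phi_n:\mathbb R\times\ell^2\to\mathbb R$, $n\geqq1$, such that:*

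1. *each derivative of each $\Phi_n$ is bounded on bounded sets;*
2. *$\Phi_n(y,z)=z_n$ for $y\leqq0$;*
3. *$\partial_y\Phi_n+\partial_z\Phi_n\,v=0$ everywhere;*
4. *the $\Phi_n$ have no common zero with $y>0$.*

*Proof.* Let $J_n=[2^{-n},2^{1-n}]$. Choose smooth functions $a,p_n,\chi_n:\mathbb R\to[0,1]$ as follows:

- $a=1$ on $(-\infty,1]$ and $a=0$ on $[4,\infty)$;
- $p_n=0$ on $(-\infty,2^{-n-1}]$ and $p_n=1$ on $[2^{-n},\infty)$;
- $\chi_n$ is supported in $J_n$ and $\int\chi_n=2^{-n-1}$.

Put $v=0$ for $y\leqq0$. For $y>0$ put $\xi=\|z\|^2/y^2$ and

$$v_n(y,z)=2a(\xi)\,p_n(y)\,\frac{z_n}{y}+a(4\xi)\,\chi_n(y).\tag{3}$$

Then $\|v\|\leqq5$. On a compact interval of positive $y$, all but finitely many $p_n$ equal $1$ and all but finitely many $\chi_n$ vanish. Hence $v$ is $C^\infty$ there, with bounded derivatives of each order. The equation $z'=v(y,z)$ thus has a smooth flow on $y>0$. By Gronwall's inequality, its derivatives are bounded when the initial and final times lie in such an interval.

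For $y>0$, let $\Phi_n(y,z)$ be the $n$th coordinate, at time $2^{-n-1}$, of the solution through $(y,z)$. Since $v_n=0$ up to that time, $\Phi_n=z_n$ for $0<y\leqq2^{-n-1}$. Extend $\Phi_n$ by $z_n$ to $y\leqq0$. Properties 1–3 follow.

Suppose that all $\Phi_n$ vanish at a point with $y>0$, and let $z(y)$ be the solution through it. Each $z_n$ vanishes on $(0,2^{-n-1}]$. By (3), it solves a scalar linear equation whose inhomogeneous term is nonnegative and vanishes for $y\leqq 2^{-n}$. Consequently $z_n\geqq0$, and $z_n=0$ on $(0,2^{-n}]$. In particular $p_nz_n=z_n$.

Wherever $\xi\leqq1$, it follows that $(\|z\|^2)'\geqq4\|z\|^2/y$, that is,

$$\xi'\geqq2\xi/y.\tag{4}$$

Every $J_n$ contains a point with $\xi\geqq1/16$. Indeed, otherwise $z_n'\geqq\chi_n$ on $J_n$, so that $z_n(2^{1-n})\geqq2^{-n-1}$ and $\xi(2^{1-n})\geqq1/16$.

If $\xi(y_1)<1$ for some $y_1>0$, then (4) gives $\xi<1$ on $(0,y_1]$, and then $\xi(y)\leqq(y/y_1)^2$ there. This contradicts the previous paragraph, so $\xi\geqq1$ for all $y>0$.

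But then the last term of (3) vanishes along the solution. Each $z_n$ solves a homogeneous linear equation and is initially zero. Hence $z\equiv0$, which contradicts $\xi\geqq1$. □

**Lemma 11.** *Let $q\geqq0$ be a borderline form on a Hilbert space $Z_0$. There is a $C^\infty$ function $H:\mathbb R\times Z_0\to[0,\infty)$ such that $H(y,z)-q(z)$ and all its derivatives vanish at the origin, $H>0$ for $y>0$, and*

$$|\partial_yH|\leqq5\|\partial_zH\|\quad\text{everywhere}.\tag{5}$$

*Proof.* By property 1 of Lemma 10, there are $\varepsilon_n>0$ such that, whenever $0<\kappa_n\leqq\varepsilon_n$, the series

$$H_0=\sum_n\kappa_n\Phi_n^2$$

converges with all its derivatives, uniformly on bounded subsets of $\mathbb R\times\ell^2$. Then $H_0>0$ for $y>0$, and $\partial_yH_0+\partial_zH_0\,v=0$. The difference $H_0-\sum\kappa_nz_n^2$ vanishes for $y\leqq0$, so all its derivatives vanish at the origin.

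Write $q(z)=\langle Bz,z\rangle$ with $B\geqq0$ self-adjoint.

*Case 1: $\ker B$ is infinite-dimensional.* Take an orthonormal sequence $(e_n)$ in $\ker B$. Put $Az=(\langle z,e_n\rangle)_n$ and $\kappa_n=\varepsilon_n$, and define

$$H(y,z)=q(z)+\exp\big(-1/H_0(y,Az)\big),$$

where the last term is zero when $H_0=0$.

*Case 2: $\ker B$ is finite-dimensional.* Since $q$ is not a Legendre form, the positive spectrum of $B$ accumulates at $0$. Choose disjoint intervals $[\alpha_n,2\alpha_n]\subset(0,\varepsilon_n]$ whose spectral subspaces are nonzero, and unit vectors $e_n$ in these subspaces. Put

$$\kappa_n=q(e_n),\qquad (Az)_n=\langle Be_n,z\rangle/\kappa_n .$$

The vectors $Be_n/\kappa_n$ are orthogonal and have norm at most $2$, so $A:Z_0\to\ell^2$ is bounded. The isometry $\iota\zeta=\sum\zeta_ne_n$ satisfies $A\iota=\mathrm{id}$, and

$$q(z)=q(z-\iota Az)+\sum_n\kappa_n(Az)_n^2 .$$

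Define $H(y,z)=q(z-\iota Az)+H_0(y,Az)$.

In both cases $H\geqq0$, $H>0$ for $y>0$, and $H-q$ vanishes to infinite order at the origin. Moreover, the derivative of $H$ in the direction $\big(1,\sum_nv_n(y,Az)e_n\big)$ is zero. This gives (5). □

Let $Z$ be a Hilbert space and $N=p+m+r$. Let $Q=(Q_1,\dots,Q_N)$ be a family of continuous quadratic forms on $Z$. We say that (MOP) *realizes* $Q$ at $x^\circ$ if all $m$ inequalities are active and, for some closed subspace $Z_0$ of finite codimension in both $Z$ and $X$, the data are $C^2$ along $Z_0$ with $c''_{Z_0}(x^\circ)(z,z)=Q(z)$.

**Theorem 12.** *The following statements are equivalent.*

(a) *There is no $\nu\in K\setminus\{0\}$, with some $\lambda_i=0$, for which $\sum_j\nu_jQ_j$ is borderline.*

(b) *Every local efficient solution at which a problem realizes $Q$ satisfies the SCAKKT conditions.*

*If (a) fails, some $C^\infty$ problem on a Hilbert space realizes $Q$ at an efficient solution at which even (C1)–(C3) cannot be satisfied.*

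*Proof.* Theorem 6 shows that (a) implies (b).

Suppose that (a) fails for a unit vector $\nu$, and let $I_0=\{i\leqq p:\lambda_i=0\}$. Choose a closed subspace $Z_0$ of finite codimension on which $q=\frac12\sum_j\nu_jQ_j$ is nonnegative. Take $H$ from Lemma 11.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\nu^\perp$, and let $X=\nu^\perp\times Z_0$. For $x=(t,z)\in X$ put

$$u=t+\tfrac12\Pi Q(z),\qquad y=-\sum_{i\in I_0}u_i,\qquad (f,g,h)(x)=c(x)=u+H(y,z)\,\nu .$$

Then $c(x)=t+\frac12Q(z)+\big(H(y,z)-q(z)\big)\nu$. So this problem realizes $Q$ at the origin.

To see that the origin is efficient, let $x$ be feasible with $f(x)\leqq0$. Each product $\nu_jc_j(x)$ is nonpositive, while their sum is $H(y,z)\geqq0$. Hence $H(y,z)=0$, and $f_i(x)=0$ for $i\notin I_0$. It follows that $y\leqq0$, and therefore $\sum_{i\in I_0}f_i(x)=-y\geqq0$. Thus $f(x)=0$.

The map $(t,z)\mapsto(u,z)$ is a diffeomorphism, so we may use $(u,z)$ as coordinates. Fix $i\in I_0$. The $i$th coordinate vector belongs to $\nu^\perp$, and for every $\sigma\in\mathbb R^N$,

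$$\partial_{u_i}L_\sigma=\sigma_i-\langle\sigma,\nu\rangle\,\partial_yH,\qquad \partial_zL_\sigma=\langle\sigma,\nu\rangle\,\partial_zH .$$

By (5), $|\sigma_i|\leqq|\partial_{u_i}L_\sigma|+5\|\partial_zL_\sigma\|$. So $|\sigma_i|\leqq C\|L_\sigma'(x)\|$ near the origin, with $C$ independent of $\sigma$ and $x$. Conditions (C1) and (C2) therefore force $\lambda_i^k\to0$, contrary to (C3). □

In Theorem 12 only the Hessians are prescribed. For one constraint with a semidefinite Hessian, the first derivatives can be prescribed as well.

**Corollary 13.** *Let $X$ be a Hilbert space, $a\in X\setminus\{0\}$, and $B\geqq0$ a bounded self-adjoint operator. Consider the problems $\min\{\langle a,x\rangle:g(x)\leqq0\}$ with $g\in C^\infty$, $g(0)=0$, $g'(0)=0$ and $g''(0)=B$, for which $0$ is a local minimizer. All of them satisfy SCAKKT at $0$ if and only if $a\perp\ker B$ or $B$ is Fredholm.*

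*Proof.* If $B$ is Fredholm, apply Theorem 6.

If $a\perp\ker B$, then for each $\varepsilon>0$ there is $d$ with $\|a+Bd\|<\varepsilon$. Take $x=d/k$, $\lambda=1$ and $\mu=k$, and note that $kg'(d/k)\to Bd$ and $kg(d/k)\to0$.

In the remaining case choose $d\in\ker B$ with $\langle a,d\rangle=-1$. The form $q(z)=\frac12\langle Bz,z\rangle$ is borderline on $a^\perp$. With $H$ from Lemma 11, put $g(yd+z)=H(y,z)$ for $z\in a^\perp$. The objective is $-y$, so $0$ is a minimizer. By (5), conditions (C1)–(C3) cannot hold. □

## 5. QUADRATIC PROBLEMS

The counterexamples above depend on terms of higher order. For quadratic data the Hessian criterion can be dropped, provided that (C4) is replaced by its summed form

(C4′) $\displaystyle\sum_{j=1}^N\nu_j^kc_j(x^k)\to0$.

**Theorem 14.** *Let $X$ be reflexive, and let the components of $f$, $g$ and $h$ be continuous polynomials of degree at most two. Then every local efficient solution satisfies (C1), (C2), (C3) and (C4′).*

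*Proof.* Assume $x^\circ=0$, and let $\mathcal K=\{L_\nu:\nu\in K\}$. This is a finitely generated cone of functions vanishing at $0$. By efficiency, $0$ is a local minimizer of $\varphi$ on $\{x:u(x)\leqq0\text{ for all }u\in\mathcal K\}$.

We claim that, for every closed subspace $Y\subset X$ and every $\varepsilon>0$, there are $x\in Y$ and $u\in\mathcal K$ with

$$\|x\|<\varepsilon,\qquad \|(\varphi+u)'(x)|_Y\|<\varepsilon,\qquad |u(x)|<\varepsilon.\tag{6}$$

For $Y=X$ this proves the theorem, because $\varphi+L_\nu=L_{\mathbf 1+\nu}$ and $\varphi(0)=0$. We argue by induction on the dimension of the span of $\mathcal K|_Y$.

*Case 1: every $u\in\mathcal K$ with $u'(0)|_Y=0$ vanishes on $Y$.* This includes dimension zero. Let $a_1,\dots,a_s$ be a basis of the largest linear subspace of $\mathcal K|_Y$. Let $b_1,\dots,b_t$ be those generators of $\mathcal K|_Y$ that lie outside this subspace. On $Y$ the constraints are equivalent to $a_i=0$ and $b_j\leqq0$.

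Suppose that $\sum\alpha_ia_i+\sum\beta_jb_j$, with $\beta\geqq0$, has zero derivative at $0$. Then it vanishes on $Y$. If some $\beta_j>0$, we get $-b_j\in\mathcal K|_Y$, contrary to the choice of $b_j$. Hence $\beta=0$, and then $\alpha=0$.

The coefficient of the objective in the Fritz John rule is therefore positive. So $(\varphi+u)'(0)|_Y=0$ for some $u\in\mathcal K$, and (6) holds with $x=0$.

*Case 2: some $w\in\mathcal K$ has $w'(0)|_Y=0$ and $w|_Y\ne0$.* On $Y$ we have $w(x)=\frac12\langle Bx,x\rangle$, with $B:Y\to Y^*$ bounded and symmetric. Let $Y_1=\ker B$. Since $w$ vanishes on $Y_1$, the span of $\mathcal K|_{Y_1}$ has smaller dimension. By induction, there are $x\in Y_1$ and $u\in\mathcal K$ that satisfy (6) for $Y_1$.

Put $\xi=(\varphi+u)'(x)|_Y$. By the Hahn–Banach theorem, its distance from the annihilator $Y_1^\perp\subset Y^*$ is less than $\varepsilon$. As $Y$ is reflexive and $B$ is symmetric, $B(Y)$ is norm dense in $Y_1^\perp$. Choose $d\in Y$ with $\|\xi+Bd\|<\varepsilon$, and set

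$$x_k=x+d/k,\qquad u_k=u+kw\in\mathcal K .$$

Since $Bx=0$,

$$(\varphi+u_k)'(x_k)|_Y=(\varphi+u)'(x_k)|_Y+Bd\to\xi+Bd,\qquad u_k(x_k)=u(x_k)+\frac{w(d)}{k}\to u(x).$$

So $(x_k,u_k)$ satisfies (6) for $Y$ when $k$ is large. □

**Remark 15.** The summed form still suffices for efficiency when $f$ and $g$ are convex and $h$ is affine. If $\bar x$ were feasible with $f(\bar x)\le f(x^\circ)$, then (C3) would give $L_{\nu^k}(\bar x)\leqq\varphi(\bar x)<0$. On the other hand, convexity gives

$$L_{\nu^k}(\bar x)\geqq L_{\nu^k}(x^k)+L'_{\nu^k}(x^k)(\bar x-x^k)\to0 .$$

**Example 16.** On $\mathbb R\times\ell^2$, minimize $-y$ subject to $\sum_n z_n^2/n\leqq0$ and $y^2-\|z\|^2\leqq0$. The origin is the only feasible point, and Theorem 14 applies.

For fixed $s>0$, the points $(s,se_n)$ have objective value $-s$ and constraint violation tending to zero. Their weak limit $(s,0)$ is infeasible. Thus the assumption of [8] and the conclusion of Lemma 5 fail in every ball around the origin. On such a ball, the infimum of the penalty function stays below a fixed negative number for all penalty parameters.

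The need for reflexivity was illustrated by an example in [8]. For Theorem 14 it is necessary in every space.

**Theorem 17.** *If $X$ is not reflexive, there is a problem on $X$ with a continuous linear objective and one continuous convex quadratic inequality, and a minimizer of it, at which (C1)–(C3) cannot be satisfied.*

*Proof.* By the Eberlein–Šmulian theorem, $X^*$ has a closed separable nonreflexive subspace $M$. Let $M_\perp\subset X$ be its common kernel, and let $X_1=X/M_\perp$. We identify $X_1^*$ isometrically with a subspace of $X^*$. It contains $M$, so there is $\theta\in X_1^{**}\setminus X_1$.

Take a sequence that is dense in the unit ball of $M\cap\ker\theta$. Since $M$ separates the points of $X_1$, the common kernel of this sequence in $X_1$ has dimension at most one. If it is spanned by $x_1\ne0$, some functional in $\ker\theta$ does not vanish at $x_1$, because $\theta$ is not a multiple of $x_1$. Add this functional to the sequence. We obtain a bounded sequence $(\xi_n)$ in $\ker\theta$ that separates the points of $X_1$.

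Let $g(x)=\sum_n2^{-n}\xi_n(x)^2$, and choose $f\in X_1^*$ with $\theta(f)=1$. The feasible set $\{g\leqq0\}$ is $M_\perp$, on which $f$ vanishes. So $0$ is a minimizer. For every $x$ we have $g'(x)\in\ker\theta$, and hence $\|\lambda f+\mu g'(x)\|\geqq\lambda/\|\theta\|$. This excludes (C2) together with (C3). □

## 6. CONCLUSIONS

The SCAKKT theorem extends from $\mathbb R^n$ to Banach spaces when the data are $C^2$ along a subspace of finite codimension and no abnormal multiplier has a borderline Hessian. In Hilbert spaces this is the weakest assumption on the Hessians alone. It does not contain the results based on weak lower semicontinuity, which can apply to borderline Hessians but, by Theorem 12, do not survive perturbations of higher order.

For quadratic data, the conditions with summed complementarity hold at all local efficient solutions exactly when the space is reflexive. We have not decided whether (C4′) can be replaced by (C4) in Theorem 14, or whether that theorem extends to polynomials of higher degree.
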